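\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\w}{{\boldsymbol\omega}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Ill-Posedness of Quaternion CP Approximation:\\
Zero Divisors, Multiplication Orders, and Order Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order-specified quaternion CP model (OS-QCP) multiplies three quaternion
factors in a prescribed order, and the order-ensemble model (OE-QCP) averages
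the six orders with nonnegative weights. Best approximations are known to exist
for OS-QCP with one component, and for both models under regularization. This
paper establishes limits on extending these guarantees. When all dimensions are
at least four, OE-QCP with fixed weights has a best one-component approximation
for every tensor if and only if its weighted product has no zero divisors. Zero
divisors are absent if some weight exceeds $1/2$ and present if no weight exceeds
$1/4$, and both constants are sharp. In particular, even a best one-component
approximation can fail to exist, both near the uniform weights and when the
weights are estimated. For OS-QCP with all dimensions at least two, best
approximations exist almost everywhere at every rank if and only if the mode
multiplied in the middle has dimension two. Otherwise they fail to exist on an
open set, which contains RGB tensors, at every rank from two up to the smaller of
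the other two dimensions. The multiplication order can therefore decide whether
the problem is almost surely solvable. Finally, OE-QCP with $R\geq2$ components
and all dimensions at least $4R$ has no best approximation on a nonempty open
set, for every fixed weight vector and also for estimated weights.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The CANDECOMP/PARAFAC (CP) decomposition writes a tensor as a sum of separable
components and is a standard model for multiway data
\cite{harshman,kolda}. For a third-order real tensor, the model with $R$
components has entries $\sum_{r=1}^R a_{ir}b_{jr}c_{kr}$ and is usually fitted by
least squares. A best fit always exists for $R=1$, but it need not exist for
$R\geq2$ \cite{khl}. How often this happens depends on the scalars. Over $\R$,
de Silva and Lim \cite[Theorem~8.4]{desilva} showed that best rank-two
approximations fail to exist on a nonempty open set whenever all three dimensions
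are at least two. Failure on open sets also occurs at higher ranks for real
tensors with two square slices \cite{stegeman}, and for real block-term models
with two slices \cite{goulart}. Over $\mathbb C$, Qi, Micha{\l}ek and Lim
\cite{qml} proved that best approximations exist almost everywhere.

Quaternion tensors represent color videos by storing each RGB pixel as a pure
quaternion \cite{miao2020}. Flamant et al.\ \cite{flamant} developed a quaternion
CP model with a real middle factor. Recently, Miao, Tang, Ng, Han and Kou
\cite{source} allowed all three factors to be quaternion-valued. Let
$\Pi_\pi(a,b,c)$ be the product of $a,b,c\in\Hq$ in the order $\pi\in S_3$, so
that $\Pi_{213}(a,b,c)=bac$. Their order-ensemble quaternion CP (OE-QCP) model is
\begin{equation}
 x_{ijk}=\sum_{r=1}^R T_\w(a_{ir},b_{jr},c_{kr}),
 \qquad
 T_\w=\sum_{\pi\in S_3}\omega_\pi\Pi_\pi,
 \label{eq:model}
\end{equation}
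where the weights are nonnegative and sum to one. The weights may be prescribed
or estimated together with the factors. If a single weight equals one,
\eqref{eq:model} is their order-specified quaternion CP (OS-QCP) model.

It is proved in \cite{source} that best rank-one OS-QCP approximations exist, and
that both models have global minimizers once all three factors are regularized.
The unregularized OS-QCP problem with $R>1$ is left open there, and the result
for OE-QCP needs regularization even for $R=1$. The classical results do not
settle these cases. The open set of real $2\times2\times2$ counterexamples in
\cite{desilva} consists of tensors of complex rank two, which quaternion factors
fit exactly. The complex theorem does not apply either, because quaternion
matrices form only a real subspace of the complex matrices that represent them.

This paper shows that quaternion models follow neither the real nor the complex
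pattern. It makes three contributions.
\begin{itemize}
\item \emph{Existence can fail with one component.} When all dimensions are at
least four, every tensor has a best one-component approximation with weights
$\w$ if and only if $T_\w$ has no zero divisors. With estimated weights, some
tensor has none (Theorem~\ref{thm:rankone}). The sharp thresholds for the
largest weight are $1/4$ and $1/2$ (Theorem~\ref{thm:thresholds}). Failure thus
occurs for all weights near $1/6$, the value reported in \cite{source} for color
video approximation.

\item \emph{Almost-sure existence depends on the multiplication order.} For
OS-QCP with $N\geq3$ modes, all of dimension at least two, best approximations
exist almost everywhere at every rank exactly when $N=3$ and the mode multiplied
in the middle has dimension two. In every other format they fail to exist on an
open set, at each rank from two up to the smaller of the first and last
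dimensions in the product (Theorem~\ref{thm:os}).

\item \emph{No choice of weights removes the difficulty.} If $R\geq2$ and all
dimensions are at least $4R$, then OE-QCP has no best approximation on a nonempty
open set. This holds for each fixed weight vector and for estimated weights
(Theorem~\ref{thm:oe}).
\end{itemize}

Several ideas used in the proofs are classical. The diverging factors in
Section~\ref{sec:rankone} adapt the standard border-rank construction
\cite{desilva}, with cancellation between two components replaced by
cancellation inside one component. In Section~\ref{sec:local}, failure arises
when two real eigenvalues collide and become complex. This is the mechanism found
by Stegeman \cite{stegeman} for real pencils; see Evert and De Lathauwer
\cite{evert} for the role of joint eigenvalues when there are more slices. Such a
collision is harmless for quaternion pencils. The main step here is to show that
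a real eigenvalue problem reappears once there are three quaternion slices. It is
extracted by taking a transversal to a group orbit, as in the work of Arnold
\cite{arnold} and Luna \cite{luna}.

Section~\ref{sec:preliminaries} fixes the notation and records properties of
$T_\w$. Section~\ref{sec:rankone} treats one-component approximation.
Section~\ref{sec:local} derives a local normal form, which
Section~\ref{sec:lowrank} applies to both models.
Section~\ref{sec:conclusion} gives conclusions and remaining questions.

\section{Notation and Preliminaries}
\label{sec:preliminaries}

Table~\ref{tab:notation} lists the notation. It follows \cite{source}, except
that quaternion quantities are written without dots. Dimensions, spans and linear
maps are real unless stated otherwise, and ``almost every'' refers to Lebesgue
measure.

\begin{table}[h]
\centering
\caption{Principal notation.}
\label{tab:notation}
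\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$\Hq$; $\qi,\qj,\qk$ & quaternions and their imaginary units\\
$\Delta_6$ & simplex of order weights $\w$\\
$\mu_s$ & total weight of the two orders with mode $s$ in the middle\\
$\sigma_{st}$ & weight of the orders with $s$ before $t$, minus that with $t$ before $s$\\
$\Sc_R^\w$ & tensors of the form \eqref{eq:model} with fixed $R$ and $\w$\\
$\Sc_R^{\mathrm{OE}}$ & union of $\Sc_R^\w$ over $\w\in\Delta_6$\\
\bottomrule
\end{tabular}
\end{table}

For example, $\mu_2=\omega_{123}+\omega_{321}$. Note that
$\mu_1+\mu_2+\mu_3=1$ and $\sigma_{st}=-\sigma_{ts}$. Permuting the three modes
only permutes the weights.

\begin{definition}[Best approximation]
A best approximation of $\mathcal X$ in a nonempty set $\Sc$ is a minimizer of
$\|\mathcal X-\mathcal Y\|_F$ over $\mathcal Y\in\Sc$.
\end{definition}

Every tensor has a best approximation in $\Sc$ if and only if $\Sc$ is closed.

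\begin{remark}[Vanishing regularization]
\label{rem:regularization}
Suppose that $\mathcal X$ has no best approximation in one of the models. As the
regularization parameters in \cite{source} tend to zero, the fitting errors of
the regularized global minimizers tend to the unregularized infimum. A bounded
subsequence of their factors would yield a best approximation. Hence the total
norm of their factors tends to infinity.
\end{remark}

The next two lemmas hold for every $\w\in\Delta_6$.

\begin{lemma}[Two commuting arguments]
\label{lem:commuting}
Insert nonzero commuting quaternions $x,y$ into two arguments of $T_\w$, and let
$\Phi:\Hq\to\Hq$ be the resulting linear map of the remaining argument, say the
$s$th. Then $\ker\Phi$ is either zero or a plane of pure quaternions. If $x=y$ is
pure, then
\begin{equation}
 \Phi(z)=(1-2\mu_s)x^2z\qquad\text{for }z\perp1,x,
 \label{eq:middle}
\end{equation}
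and $\Phi$ is singular only if $\mu_s=1/2$.
\end{lemma}

\begin{proof}
Let $\mathbb K\subset\Hq$ be a complex subfield containing $x$ and $y$. For
$z\in\mathbb K$ we have $\Phi(z)=xyz$, so $\Phi$ maps $\mathbb K$ bijectively to
itself. The plane $\mathbb K^\perp$ consists of pure quaternions, and
$zu=\bar uz$ for $z\in\mathbb K^\perp$ and $u\in\mathbb K$. Thus $\Phi$ acts on
$\mathbb K^\perp$ as left multiplication by a fixed $\gamma\in\mathbb K$, and
$\ker\Phi$ is zero or $\mathbb K^\perp$. If $x=y$ is pure, the orders with $z$ in
the middle give $-x^2z$ and the others give $x^2z$. Hence
$\gamma=(1-2\mu_s)x^2$.
\end{proof}

\begin{lemma}[Subspaces on which the product vanishes]
\label{lem:subspaces}
Let $U,V,W\subset\Hq$ be subspaces of dimensions at least $2$, $3$ and $2$,
respectively. Then $T_\w$ does not vanish identically on $U\times V\times W$.
\end{lemma}

\begin{proof}
Suppose that it does. There is a nonzero $x\in U\cap V$, and
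$T_\w(x,x,W)=0$. By Lemma~\ref{lem:commuting}, $W$ is a plane of pure
quaternions. A nonzero element of $V\cap W$ gives the same conclusion for $U$.
The pure quaternions form a space of dimension three, so there is a nonzero
$z\in U\cap W$. Then $T_\w(z,V,z)=0$, which contradicts
Lemma~\ref{lem:commuting} because $\dim V\geq3$.
\end{proof}

Two standard facts about semialgebraic sets are needed in
Section~\ref{sec:oe}.
\begin{itemize}
\item[(F1)] Every semialgebraic equivalence relation has a semialgebraic set of
representatives \cite[Chapter~6]{vdd}. Its classes are therefore the fibers of a
semialgebraic map.
\item[(F2)] The domain of a semialgebraic map is a finite disjoint union of
semialgebraic analytic submanifolds, on each of which the map is analytic
\cite{bcr}. If the domain is nonempty, it therefore has a point near which it is
an analytic submanifold and the map is analytic of constant rank. Indeed, remove
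the closures of the other pieces from a piece of largest dimension, and maximize
the rank on what remains.
\end{itemize}

\section{One-Component Order-Ensemble Approximation}
\label{sec:rankone}

An ordered product has modulus $|a||b||c|$, so a bounded OS-QCP component has
bounded factors after rescaling. In OE-QCP the six products can cancel. This
section determines when such cancellation destroys existence.

\subsection{Zero Divisors and Existence}

\begin{definition}[Zero divisors and obstructed tensors]
The product $T_\w$ has zero divisors if $T_\w(a,b,c)=0$ for some nonzero
$a,b,c\in\Hq$. A tensor $\mathcal Y$, indexed from zero, is obstructed if
$y_{ijk}=0$ whenever $i\geq1$ and $k\geq1$, and the three families of slices
\[
 \{\mathcal Y(i,:,:)\}_{i\geq1},\qquad
 \{\mathcal Y(:,j,:)\}_{j\geq0},\qquad
 \{\mathcal Y(:,:,k)\}_{k\geq1}
\]
span real spaces of dimensions at least $2$, $3$ and $2$, respectively.
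\end{definition}

\begin{lemma}[A lower bound on the OE-QCP rank]
\label{lem:obstructed}
An obstructed tensor does not belong to $\Sc_1^{\mathrm{OE}}$.
\end{lemma}

\begin{proof}
Suppose that $y_{ijk}=T_\w(a_i,b_j,c_k)$ for some $\w$. Let $U$, $V$ and $W$ be
the spans of $\{a_i\}_{i\geq1}$, $\{b_j\}_{j\geq0}$ and $\{c_k\}_{k\geq1}$. In
each mode, the slices are the images of the factor entries under one linear map.
Hence these spaces have dimensions at least $2$, $3$ and $2$. Since $T_\w$
vanishes on $U\times V\times W$, this contradicts Lemma~\ref{lem:subspaces}.
\end{proof}

\begin{example}[A color tensor with six nonzero pixels]
\label{ex:six}
For uniform weights, $T_\w$ is symmetric and $T_\w(\qi,\qj,\qk)=0$. By
\eqref{eq:middle}, $T_\w(x,x,z)=-z/3$ for distinct $x,z\in\{\qi,\qj,\qk\}$. As
$\varepsilon\to0$, the component with factors
\[
 \mathbf a=-3(\varepsilon^{-1}\qi,\qj,\qk),\qquad
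 \mathbf b=(\qj,\varepsilon\qk,\varepsilon\qi),\qquad
 \mathbf c=(\qk,\varepsilon\qi,\varepsilon\qj)
\]
therefore converges to the tensor $\mathcal Y\in\Hq^{3\times3\times3}$ whose
nonzero entries are
\[
 y_{010}=y_{002}=\qi,\qquad y_{200}=y_{001}=\qj,\qquad y_{100}=y_{020}=\qk.
\]
This tensor is obstructed. Its one-component fitting error can be made
arbitrarily small, but no choice of factors and weights makes it zero.
\end{example}

The same failure occurs whenever there are zero divisors.

\begin{theorem}[Best one-component approximation]
\label{thm:rankone}
Let $I_1,I_2,I_3\geq4$ and $\w\in\Delta_6$. Every tensor in
$\Hq^{I_1\times I_2\times I_3}$ has a best approximation in $\Sc_1^\w$ if and
only if $T_\w$ has no zero divisors. If $T_\w$ has zero divisors, the closure of
$\Sc_1^\w$ contains a tensor outside $\Sc_1^{\mathrm{OE}}$. In particular,
$\Sc_1^{\mathrm{OE}}$ is not closed.
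\end{theorem}

\begin{proof}
Write $T=T_\w$. If there are no zero divisors, compactness gives $\kappa>0$ with
$|T(a,b,c)|\geq\kappa|a||b||c|$. A component with factors
$\mathbf a,\mathbf b,\mathbf c$ then has norm at least
$\kappa\|\mathbf a\|\|\mathbf b\|\|\mathbf c\|$. The factors of a nonzero
component can be rescaled by real numbers to have equal norms. Every bounded
sequence in $\Sc_1^\w$ thus has bounded factors, and $\Sc_1^\w$ is closed.

Now suppose that $T$ has zero divisors. By Lemma~\ref{lem:obstructed} and padding
with zeros, it suffices to construct an obstructed $4\times4\times4$ tensor in
the closure of $\Sc_1^\w$. There are two cases.

\smallskip\noindent
\emph{Case 1: every linear map obtained by fixing two nonzero arguments of $T$
has rank at least two.}
Take nonzero $a,b,c$ with $T(a,b,c)=0$. Complete them to bases
$(a,a_1,a_2,a_3)$, $(b,b_1,b_2,b_3)$ and $(c,c_1,c_2,c_3)$ of $\Hq$. Use the
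factors
\begin{equation}
 \mathbf a=(\varepsilon^{-1}a,a_1,a_2,a_3),\qquad
 \mathbf c=(c,\varepsilon c_1,\varepsilon c_2,\varepsilon c_3),
 \label{eq:factors}
\end{equation}
and $\mathbf b=(b,\varepsilon b_1,\varepsilon b_2,\varepsilon b_3)$. As
$\varepsilon\to0$, the component converges to the tensor with
\[
 y_{i00}=T(a_i,b,c),\qquad y_{0j0}=T(a,b_j,c),\qquad y_{00k}=T(a,b,c_k)
 \qquad(i,j,k\geq1)
\]
and all other entries zero. In each mode, the slices with positive index span a
space of dimension at least two. The slice $\mathcal Y(:,0,:)$ is nonzero, and
its support is disjoint from those of the slices $\mathcal Y(:,j,:)$ with
$j\geq1$. Hence $\mathcal Y$ is obstructed.

\smallskip\noindent
\emph{Case 2: one of these linear maps has rank at most one.}
After permuting the modes, $T(a,V,c)=0$ for some nonzero $a,c$ and some
three-dimensional subspace $V$. Use \eqref{eq:factors} together with a fixed
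vector $\mathbf b=(b_0,b_1,b_2,b_3)$ whose entries span $V$. The limit has
\[
 y_{ij0}=T(a_i,b_j,c),\qquad y_{0jk}=T(a,b_j,c_k)\qquad(i,k\geq1,\ j\geq0)
\]
and all other entries zero. The space $V$ meets a complex subfield containing
$c$ in a nonzero element $b'$. The map $T(\cdot,b',c)$ annihilates $a$ and has
rank at least two by Lemma~\ref{lem:commuting}. Hence the slices
$\mathcal Y(i,:,:)$ with $i\geq1$ span a space of dimension at least two. The
same argument applies to the third mode.

Suppose that the slices $\mathcal Y(:,j,:)$ span a space of dimension less than
three. Then some nonzero $f\in V$ satisfies $T(\cdot,f,c)=0$ and
$T(a,f,\cdot)=0$. In particular,
\[
 T(a,f,f)=T(c,f,c)=T(f,f,c)=0.
\]
By Lemma~\ref{lem:commuting}, the second equation shows that $f$ is pure, and the
third shows that $c$ is pure. The last assertion of that lemma, applied to all
three equations, gives $\mu_1=\mu_2=\mu_3=1/2$. This contradicts
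$\mu_1+\mu_2+\mu_3=1$, so $\mathcal Y$ is obstructed.

\smallskip
The final assertion follows because the uniform weights have zero divisors.
\end{proof}

\subsection{Sharp Thresholds for the Order Weights}

\begin{theorem}[Thresholds for zero divisors]
\label{thm:thresholds}
Let $\w\in\Delta_6$.
\begin{enumerate}
\item[1)] If $\max_\pi\omega_\pi>1/2$, then $T_\w$ has no zero divisors.
\item[2)] If $\mu_1,\mu_2,\mu_3\leq1/2$, then $T_\w$ has zero divisors. This is
the case whenever $\max_\pi\omega_\pi\leq1/4$.
\item[3)] For each $\alpha\in(1/4,1/2]$, both possibilities occur among the
weight vectors with $\max_\pi\omega_\pi=\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
The triangle inequality gives
$|T_\w(a,b,c)|\geq(2\max_\pi\omega_\pi-1)|a||b||c|$, which proves~1).

For 2), let $b=b_0+b_1\qi$ and $c=c_0+c_1\qi$ with real coefficients. Moving
$\qj$ to the front of an ordered product conjugates exactly the factors that
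precede it. Therefore
\[
 T_\w(\qj,b,c)=\qj\Big[\big(b_0c_0-(1-2\mu_1)b_1c_1\big)
 +\big(\sigma_{13}b_0c_1+\sigma_{12}b_1c_0\big)\qi\Big].
\]
As a linear map of $(b_0,b_1)$, the bracket has determinant
$\sigma_{12}c_0^2+\sigma_{13}(1-2\mu_1)c_1^2$. If there are no zero divisors,
this quadratic form is definite. Applying the same argument to the other modes
gives
\[
 \sigma_{12}\sigma_{13}(1-2\mu_1)>0,\qquad
 \sigma_{21}\sigma_{23}(1-2\mu_2)>0,\qquad
 \sigma_{31}\sigma_{32}(1-2\mu_3)>0.
\]
The product of the three left-hand sides is
$-(\sigma_{12}\sigma_{13}\sigma_{23})^2\prod_s(1-2\mu_s)$. It can be positive
only if some $\mu_s$ exceeds $1/2$.

For 3), first take $\omega_{123}=\alpha$ and $\omega_{321}=0$, and set the other
four weights to $(1-\alpha)/4$. By 2), there are zero divisors. Next put
$\theta=\sqrt\alpha>1/2$ and use Albert's product
$x*y=\theta xy+(1-\theta)yx$ \cite{albert}. Since
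$|x*y|\geq(2\theta-1)|x||y|$, the product $(a*b)*c$ has no zero divisors. It
equals $T_\w$ with
\[
 \omega_{123}=\theta^2,\qquad
 \omega_{213}=\omega_{312}=\theta(1-\theta),\qquad
 \omega_{321}=(1-\theta)^2,
\]
and the largest of these weights is $\alpha$.
\end{proof}

\section{Local Structure near Repeated Components}
\label{sec:local}

Nonclosedness alone does not imply failure with positive probability. For that,
all tensors of the model near a suitable limit point must be described. This
section does so for a class of models that contains both OS-QCP and OE-QCP.

\subsection{Block Models and a Local Normal Form}

Let $(\mathbb F,\ell)$ be $(\Hq,1)$ or $(\R,4)$. Put
$D=\mathbb F^{\ell\times\ell}$ and $\delta=\dim_\R D$, and identify $\R$ with the
real multiples of the identity in $D$. Fix $R\geq2$, $p\geq1$ and
$m,n\geq\ell R$. A matrix multiplies a $p$-tuple of matrices coordinate by
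coordinate, and block-diagonal tuples are formed in the same way.

\begin{definition}[Block model]
Let $\mathfrak M$ be a family of subsets of $D^p$, each invariant under
$b\mapsto ubv$ for all invertible $u,v\in D$. Elements $b_1,\ldots,b_R\in D^p$
are compatible if they lie in a common member of $\mathfrak M$. The associated
block model is
\[
 \Sc=\big\{A\diag(b_1,\ldots,b_R)C:\
 A\in\mathbb F^{m\times\ell R},\ C\in\mathbb F^{\ell R\times n},\
 b_1,\ldots,b_R\text{ compatible}\big\}
 \subset(\mathbb F^{m\times n})^p.
\]
\end{definition}

\begin{definition}[Regular block]
An element $e\in D^p$ is regular if the following conditions hold.
\begin{itemize}
\item[(R1)] The first coordinate of $e$ is invertible, and $xe=ey$ with
$x,y\in D$ implies $x=y\in\R$.
\item[(R2)] On a neighborhood of $e$ there is an analytic submersion
$(\xi,\zeta)$ into a product of two Euclidean spaces, which vanishes at $e$ and
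has fibers of dimension at least $2\delta$. Elements $b_1,\ldots,b_R$ of this
neighborhood are compatible if and only if all $\zeta(b_r)$ vanish and all
$\xi(b_r)$ are equal.
\end{itemize}
Either of $\xi$ and $\zeta$ may have no components.
\end{definition}

In the applications, $\zeta$ gives the equations satisfied by a single block,
and $\xi$ expresses the requirement that all components use the same weights.
Call a tuple of real square matrices \emph{diagonalizable} if one real similarity
makes all of them diagonal.

\begin{proposition}[Local normal form]
\label{prop:normal}
Let $e$ be regular, and let $E$ be $\diag(e,\ldots,e)$, with $R$ blocks, padded
with zeros to size $m\times n$. There are integers $q\geq0$ and $\nu\geq1$, and a
smooth embedding $\Theta$ of a neighborhood of the origin in
$\R^q\times(\R^{R\times R})^\nu$ into $(\mathbb F^{m\times n})^p$, such that
$\Theta(0,0)=E$ and, near $E$,
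\[
 \Sc=\{\Theta(w,Z):\ Z=(Z_1,\ldots,Z_\nu)\text{ is diagonalizable}\}.
\]
\end{proposition}

\begin{proof}
In the first three steps we assume $m=n=\ell R$ and identify
$\mathbb F^{m\times n}$ with $D^{R\times R}$, which contains $\R^{R\times R}$.

\smallskip\noindent
\emph{Step 1: a transversal.}
Choose a vector space decomposition $D=\R\oplus D_0$, and put
$L=De+eD\subset D^p$. By (R1), the map $(x,y)\mapsto xe+ey$ is an isomorphism
from $D\times D_0$ onto $L$. Thus $\dim L=2\delta-1$. Let $f_1,\ldots,f_d$ be a
basis of a complement of $L$. For $H\in(\R^{R\times R})^d$, put
\[
 E(H)=eI+\sum_{l=1}^d f_lH_l .
\]
The map
\[
 (P,Q,H)\longmapsto(I+P)E(H)(I+Q),\qquad
 P\in D^{R\times R},\quad Q\in D_0^{R\times R},
\]
has differential $Pe+eQ+\sum_lf_lH_l$ at the origin. This is an isomorphism,
entry by entry, so the map is a local diffeomorphism. For small $P$ and $Q$, its
value lies in $\Sc$ if and only if $E(H)$ does.

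\smallskip\noindent
\emph{Step 2: reduction to real similarities.}
We claim that, for small $H$,
\begin{equation}
 XE(H)=E(H)X',\quad X,X'\in D^{R\times R}
 \quad\Longrightarrow\quad X=X'\in\R^{R\times R}.
 \label{eq:rigid}
\end{equation}
Write $X'=X_0+Q$ with $X_0$ real and $Q\in D_0^{R\times R}$, and write
$X=X_0+P$. The equation becomes
\[
 PE(H)-E(H)Q+\sum_l f_l(X_0H_l-H_lX_0)=0.
\]
Project each entry onto $L$ along the span of the $f_l$. The last sum
disappears, and we obtain
\[
 \|Pe-eQ\|\leq c_1\|H\|(\|P\|+\|Q\|).
\]
Injectivity in Step~1 gives $\|Pe-eQ\|\geq c_2(\|P\|+\|Q\|)$. The constants
$c_1,c_2>0$ do not depend on $H$, $X$ or $X'$. Thus $P=Q=0$ when
$\|H\|<c_2/c_1$, which proves \eqref{eq:rigid}.

Suppose that $H$ is small and $E(H)=A\diag(b_1,\ldots,b_R)C$ with compatible
$b_r$. The first coordinate of $E(H)$ is invertible, so $A$ and $C$ are
invertible. Let $\Lambda_r\in\R^{R\times R}$ be the $r$th diagonal matrix unit.
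Then \eqref{eq:rigid} applies to $A\Lambda_rA^{-1}$ and $C^{-1}\Lambda_rC$, so
these two matrices are equal and real. As $r$ varies, they form $R$ nonzero
idempotents in $\R^{R\times R}$ with pairwise products zero. Hence a real
invertible $G$ satisfies
\[
 A\Lambda_rA^{-1}=C^{-1}\Lambda_rC=G\Lambda_rG^{-1},\qquad r=1,\ldots,R.
\]
It follows that $G^{-1}A=\diag(u_1,\ldots,u_R)$ and
$CG=\diag(v_1,\ldots,v_R)$ with invertible $u_r,v_r\in D$. Therefore
\[
 E(G^{-1}HG)=G^{-1}E(H)G=\diag(u_1b_1v_1,\ldots,u_Rb_Rv_R).
\]
Since the $f_l$ are independent, $G^{-1}HG$ is diagonal. We have proved one
direction of the following statement, and the other is immediate.

\begin{quote}
For small $H$, the tuple $E(H)$ lies in $\Sc$ if and only if $H$ is
diagonalizable and its joint eigenvalues $h^{(1)},\ldots,h^{(R)}\in\R^d$ give
compatible elements $e+\sum_lh^{(r)}_lf_l$.
\end{quote}
The eigenvalues of a matrix are bounded by its norm, so these elements lie in
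the neighborhood from (R2).

\smallskip\noindent
\emph{Step 3: straightening the compatibility conditions.}
For invertible $u$ and $v$, the elements $uev,e,\ldots,e$ are compatible. Thus
$(\xi,\zeta)$ vanishes at $uev$ when $u$ and $v$ are near the identity, and its
differential at $e$ annihilates $L$. Consequently,
$h\mapsto(\xi,\zeta)(e+\sum_lh_lf_l)$ is a submersion at $0\in\R^d$. Its fibers
have dimension $\nu\geq2\delta-(2\delta-1)=1$. Adjoin $\nu$ linear functions
$\eta$ to obtain an analytic local diffeomorphism $\chi=(\eta,\xi,\zeta)$ of
$\R^d$ that fixes the origin. Let $\psi$ be its inverse.

Extend $\chi$ and $\psi$ to small tuples in $(\R^{R\times R})^d$ by substitution
into their power series, writing the variables of each monomial in a fixed order.
Call the extensions $\widehat\chi$ and $\widehat\psi$. They are analytic, and
$\widehat\psi$ is a local diffeomorphism because its linear part is invertible.
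On a diagonalizable tuple, each extension keeps the eigenvectors and applies
$\chi$ or $\psi$ to the joint eigenvalues. In particular,
$\widehat\psi(\widehat\chi(H))=H$ for small diagonalizable $H$. A diagonalizable
matrix with only one eigenvalue is scalar. Step~2 and (R2) therefore show that,
for small $H$,
\[
 E(H)\in\Sc\quad\Longleftrightarrow\quad
 H=\widehat\psi(Z,\xi_0I,0)
\]
for a small diagonalizable $\nu$-tuple $Z$ and a small real vector $\xi_0$. Here
$\xi_0I$ is the corresponding tuple of scalar matrices. This proves the square
case, with $w=(P,Q,\xi_0)$ and
\[
 \Theta(w,Z)=(I+P)\,E\big(\widehat\psi(Z,\xi_0I,0)\big)\,(I+Q).
\]

\smallskip\noindent
\emph{Step 4: general $m$ and $n$.}
Consider the map
\begin{equation}
 (U,V,K)\longmapsto
 \begin{bmatrix}I\\U\end{bmatrix}K\begin{bmatrix}I&V\end{bmatrix},
 \label{eq:core}
\end{equation}
where $K\in(\mathbb F^{\ell R\times\ell R})^p$ has an invertible first
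coordinate. It is an embedding, since $K$, $U$ and $V$ can be recovered smoothly
from its value. If $A\diag(b_1,\ldots,b_R)C\in\Sc$ is close to $E$, the leading
$\ell R\times\ell R$ block of its first coordinate is invertible. The leading
square blocks $A_1$ of $A$ and $C_1$ of $C$ are then invertible. So the tuple has
the form \eqref{eq:core}, with $U$ and $V$ small and with
$K=A_1\diag(b_1,\ldots,b_R)C_1$ in the square model. Conversely,
\eqref{eq:core} sends the square model into $\Sc$. Adding $U$ and $V$ to $w$
completes the proof.
\end{proof}

\subsection{An Open Set without Best Approximations}

For $\tau\in\R$, define the $R\times R$ matrix
\begin{equation}
 J_\tau=\begin{bmatrix}0&1\\-\tau&0\end{bmatrix}\oplus\diag(1,2,\ldots,R-2).
 \label{eq:J}
\end{equation}

\begin{proposition}[Failure on an open set]
\label{prop:open}
Assume the setting of Proposition~\ref{prop:normal}, and measure distances with
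any fixed Euclidean norm. For every sufficiently small $\varepsilon>0$, and then
for every sufficiently small $\tau>0$, the point
\[
 Y_\tau=\Theta\big(0,(\varepsilon J_\tau,0,\ldots,0)\big)
\]
has a neighborhood in which no point has a best approximation in $\Sc$.
\end{proposition}

\begin{proof}
Choose $\varepsilon$ so small that the normal form is valid near $Y_0$. The
matrix $\varepsilon J_0$ has a cyclic vector, and so does every nearby $Z_1$.
Each matrix commuting with such a $Z_1$ is uniquely a polynomial in $Z_1$ of
degree less than $R$. Hence the commuting tuples near
$(\varepsilon J_0,0,\ldots,0)$ form a smooth submanifold. The points
$\Theta(w,Z)$, with $w$ small and $Z$ in this submanifold, form an embedded
submanifold $\mathcal N$ through $Y_0$.

Such a commuting tuple is diagonalizable exactly when $Z_1$ has $R$ distinct
real eigenvalues. Thus, near $Y_0$, the set $\Sc$ is a relatively open subset of
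$\mathcal N$. Letting $\tau$ increase to zero shows that
$Y_0\in\overline{\Sc}$. The points of $\mathcal N$ at which $Z_1$ has a nonreal
eigenvalue form another relatively open subset $\mathcal N_-$. It is disjoint
from $\Sc$ and contains $Y_\tau$ for small $\tau>0$.

Apply the inverse function theorem to $(Y,v)\mapsto Y+v$ on the normal bundle of
$\mathcal N$. For small $r>0$, this gives a continuous map $\rho$ from the open
ball $B(Y_0,r)$ to $\mathcal N$ with the following property. If $X\in B(Y_0,r)$,
$Y\in\mathcal N\cap B(Y_0,2r)$, and $X-Y$ is normal to $\mathcal N$ at $Y$, then
$Y=\rho(X)$. In particular, $\rho$ fixes $\mathcal N\cap B(Y_0,r)$.

Suppose that $X\in B(Y_0,r)$ has a best approximation $Y\in\Sc$. Since
$Y_0\in\overline{\Sc}$, we have $\|X-Y\|\leq\|X-Y_0\|<r$, so $Y\in B(Y_0,2r)$.
For small $r$, the point $Y$ is therefore a local minimizer of the distance from
$X$ on $\mathcal N$. Thus $X-Y$ is normal to $\mathcal N$ at $Y$, and
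$\rho(X)=Y\in\Sc$. Consequently, no point of the open set
$\rho^{-1}(\mathcal N_-)$ has a best approximation. This set contains $Y_\tau$
for small $\tau>0$.
\end{proof}

\section{Low-Rank Approximation without Regularization}
\label{sec:lowrank}

\subsection{Order Dependence of Existence for OS-QCP}
\label{sec:os}

The classification extends to any number $N\geq3$ of modes. Number the modes in
their multiplication order, and let
$\Sc_R^{\mathrm{OS}}\subset\Hq^{I_1\times\cdots\times I_N}$ consist of the
tensors
\[
 x_{i_1\cdots i_N}=\sum_{r=1}^R
 a^{(1)}_{i_1r}a^{(2)}_{i_2r}\cdots a^{(N)}_{i_Nr}.
\]
For $N=3$, these are the tensors of OS-QCP rank at most $R$, and $I_2$ is the
dimension of the mode multiplied in the middle.

\begin{theorem}[Classification of OS-QCP formats]
\label{thm:os}
Let $N\geq3$ and $I_1,\ldots,I_N\geq2$, with the modes numbered in their
multiplication order.
\begin{enumerate}
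\item[1)] If $N=3$ and $I_2=2$, then, for every $R\geq1$, almost every tensor has
a best approximation in $\Sc_R^{\mathrm{OS}}$. However, $\Sc_R^{\mathrm{OS}}$ is
not closed for $2\leq R\leq\min\{I_1,I_3\}$.
\item[2)] In all other cases, for every $R$ with
$2\leq R\leq\min\{I_1,I_N\}$, there is a nonempty open set of tensors with no
best approximation in $\Sc_R^{\mathrm{OS}}$.
\item[3)] For $N=3$, the open set in 2) can be chosen to contain a pure
quaternion tensor whose color intensities all lie in $(0,1)$. Failure thus also
has positive measure among RGB tensors.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of 1).}
Regard a tensor as a pair $(M_1,M_2)$ of $I_1\times I_3$ quaternion matrices. It
lies in $\Sc_R^{\mathrm{OS}}$ if and only if $M_t=AB_tC$ for $t=1,2$, with
diagonal $B_t\in\Hq^{R\times R}$.

Almost every $R\times R$ quaternion matrix is diagonalizable over $\Hq$. Indeed,
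each such matrix is similar to a complex Jordan matrix $J$ \cite{zhang}, and its
complex representation is then similar to $J\oplus\bar J$. If this
representation has distinct eigenvalues, $J$ is diagonal. The discriminant of
its characteristic polynomial is a polynomial in the real coordinates of the
matrix, and it is nonzero at $\diag(\qi,2\qi,\ldots,R\qi)$.

For almost every pair $(K_1,K_2)$ of $R\times R$ matrices we may therefore write
$K_1^{-1}K_2=GBG^{-1}$ with $B$ diagonal. Then $K_1=(K_1G)G^{-1}$ and
$K_2=(K_1G)BG^{-1}$, so the pair has OS-QCP rank at most $R$. Deleting rows and
columns does not increase this rank. By Fubini's theorem, almost every pair of
$r\times s$ matrices with $r,s\leq R$ also has rank at most $R$.

Let $\mathcal V$ be the closed set of pairs for which the quaternion matrix ranks
\[
 r=\rank\begin{bmatrix}M_1&M_2\end{bmatrix},\qquad
 s=\rank\begin{bmatrix}M_1\\M_2\end{bmatrix}
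\]
are both at most $R$. It contains $\Sc_R^{\mathrm{OS}}$. After permuting rows and
columns, a pair with ranks $(r,s)$ has the form \eqref{eq:core}, where
$K=(K_1,K_2)$ is now a pair of $r\times s$ matrices with the same two ranks.
These pairs $K$ form an open set, on which $U$ and $V$ are again recovered
smoothly from the value of \eqref{eq:core}. Hence $\mathcal V$ is a finite union
of embedded submanifolds. By the preceding paragraph, the points outside
$\Sc_R^{\mathrm{OS}}$ form a null set in each of them.

Every $X$ has a nearest point $Y$ in $\mathcal V$, and $X-Y$ is normal to each of
these submanifolds that contains $Y$. The normal bundle of a submanifold has the
dimension of the ambient space, and its part over a null set is null. The image
of that part under the smooth map $(Y,v)\mapsto Y+v$ is therefore null. Thus
$Y\in\Sc_R^{\mathrm{OS}}$ for almost every $X$, and $Y$ is then a best
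approximation in $\Sc_R^{\mathrm{OS}}$.

For the last assertion, pad the pairs $(I,J_\tau)$ with zeros. They lie in
$\Sc_R^{\mathrm{OS}}$ for $\tau<0$. If their limit did too, then $J_0$ would be
diagonalizable over $\Hq$. This is impossible because
$\rank J_0^2<\rank J_0$.

\smallskip\noindent
\emph{Proof of 2).}
The set $\Sc_R^{\mathrm{OS}}$ is a block model with $D=\Hq$, $m=I_1$, $n=I_N$ and
$p=I_2\cdots I_{N-1}$. The family $\mathfrak M$ has one member $\mathcal M$,
consisting of the arrays with entries
$a^{(2)}_{i_2}\cdots a^{(N-1)}_{i_{N-1}}$.

Consider $b\in\Hq^p$ with $b_*=b_{1\cdots1}\neq0$. Let $b^{(s)}_i$ be its entry
with index $i$ in mode $s$ and index $1$ in all other modes. Cancellation of
adjacent factors shows that $b\in\mathcal M$ if and only if
\[
 b_{i_2\cdots i_{N-1}}
 =b^{(2)}_{i_2}\,b_*^{-1}\,b^{(3)}_{i_3}\cdots b_*^{-1}\,b^{(N-1)}_{i_{N-1}}
\]
for all indices. This equation holds automatically when at most one index
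differs from $1$. Where $b_*\neq0$, the set $\mathcal M$ is thus an analytic
graph over
\[
 1+\sum_{s=2}^{N-1}(I_s-1)\geq3
\]
free quaternion entries. Its dimension is at least $12$, whereas $2\delta=8$. So
(R2) holds at each of these points, with no $\xi$ and with $\zeta$ given by the
equations of the graph.

Choose $e\in\mathcal M$ with $e_*=\qi$, with two further free entries equal to
$\qj$ and $\qk$, and with the remaining free entries zero. If $xe=ey$, then
\[
 x=\qi y\qi^{-1}=\qj y\qj^{-1}=\qk y\qk^{-1},
\]
which forces $x=y\in\R$. Thus $e$ is regular, and
Proposition~\ref{prop:open} gives the open set.

\smallskip\noindent
\emph{Proof of 3).}
For $N=3$, take $e=(\qi,\qj,\qk,0,\ldots,0)$. The vector
$f_1=(0,0,\qk,0,\ldots,0)$ is not in $L$. Indeed, the first and third coordinates
of $xe+ey=f_1$ would give $\operatorname{Re}(x+y)=0$ and
$\operatorname{Re}(x+y)=1$, respectively. We may therefore use this $f_1$ in
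Proposition~\ref{prop:normal}. Since $\mathcal M=\Hq^p$, we may also take $\chi$
to be the identity. Apart from padding with zeros, $Y_\tau$ then has the slices
\begin{equation}
 \qi I_R,\qquad \qj I_R,\qquad \qk(I_R+\varepsilon J_\tau).
 \label{eq:rgb}
\end{equation}
It is a pure quaternion tensor, and it is close to $E$ for small $\varepsilon$.

Let $g$ multiply the three modes by invertible real matrices. This operation
preserves both $\Sc_R^{\mathrm{OS}}$ and purity. Choose the three matrices close
to those whose rows all equal $(1,0,\ldots,0)$, $\frac12(1,\ldots,1)$ and
$(1,0,\ldots,0)$, respectively. Every entry of $gE$ is then close to
$\frac12(\qi+\qj+\qk)$. Apply Proposition~\ref{prop:open} with the norm
$X\mapsto\|gX\|_F$. For suitable small $\varepsilon$ and $\tau$, the tensor
$gY_\tau$ has intensities in $(0,1)$, and no tensor near it has a best
approximation in the Frobenius norm.
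\end{proof}

\begin{example}[Order-dependent solvability]
Take the format $2\times2\times3$ and $R=2$. Under the orders $123$, $321$, $213$
and $312$, a tensor with independent standard Gaussian real coordinates has a
best OS-QCP approximation with probability one. Under the orders $132$ and $231$,
it has none with positive probability. By \eqref{eq:rgb}, failure under order
$132$ occurs throughout a neighborhood of the tensor with frontal slices
\[
 \begin{bmatrix}\qi&0\\0&\qi\end{bmatrix},\qquad
 \begin{bmatrix}\qj&0\\0&\qj\end{bmatrix},\qquad
 \begin{bmatrix}\qk&\varepsilon\qk\\-\varepsilon\tau\qk&\qk\end{bmatrix},
\]
where first $\varepsilon>0$ and then $\tau>0$ are chosen sufficiently small.
\end{example}

\subsection{OE-QCP with Fixed or Estimated Weights}
\label{sec:oe}

Estimating the weights enlarges the model, so a failure for fixed weights need
not persist. The next theorem treats fixed and estimated weights together.

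\begin{theorem}[Failure for every choice of weights]
\label{thm:oe}
Let $R\geq2$ and $I_1,I_2,I_3\geq4R$. For every nonempty semialgebraic set
$\Sigma\subset\Delta_6$, there is a nonempty open set of tensors in
$\Hq^{I_1\times I_2\times I_3}$ with no best approximation in
$\bigcup_{\w\in\Sigma}\Sc_R^\w$. In particular, this holds for each
$\Sc_R^\w$ and for $\Sc_R^{\mathrm{OE}}$.
\end{theorem}

\begin{proof}
After permuting the modes, we may assume that $\Sigma$ contains a weight vector
with $\mu_2>0$. We write the union as a block model and find a regular block.

\smallskip\noindent
\emph{Step 1: the block model.}
Take $D=\R^{4\times4}$, $m=I_1$, $n=I_3$ and $p=4I_2$. Identify a quaternion
tensor with the tuple of the four real components of its $I_2$ slices in the
second mode. List the real part of the first slice first. In the same way, $D^p$
is the space of trilinear maps $\Hq\times\R^{I_2}\times\Hq\to\Hq$. Let
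$\mathcal M_\w$ consist of the maps
\begin{equation}
 b(x,y,z)=T_\w(ux,By,vz),
 \label{eq:block}
\end{equation}
where $u,v:\Hq\to\Hq$ are invertible real-linear maps and
$B:\R^{I_2}\to\Hq$ is linear. The block model of the family
$\{\mathcal M_\w:\w\in\Sigma\}$ is exactly $\bigcup_{\w\in\Sigma}\Sc_R^\w$.

Since $T_\w(1,\cdot,1)$ is the identity, the linear map
$y\mapsto b(\cdot,y,\cdot)$ has the same rank as $B$. Let
$\mathcal U\subset D^p$ be the open set on which the rank of
$y\mapsto b(\cdot,y,\cdot)$ is at least four. Then
$\mathcal M_\w\cap\mathcal U$ consists of the maps \eqref{eq:block} with $B$
surjective. It is a single orbit of
$\mathrm{GL}_4(\R)\times\mathrm{GL}_{I_2}(\R)\times\mathrm{GL}_4(\R)$. Let
$\mathcal O$ be the union of these orbits over $\w\in\Sigma$, which is a
semialgebraic set. Elements of $\mathcal U$ are compatible exactly when they lie
in $\mathcal O$ and belong to the same orbit.

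\smallskip\noindent
\emph{Step 2: condition (R1) holds somewhere in $\mathcal O$.}
Choose $\w\in\Sigma$ with $\mu_2>0$ and write $T=T_\w$. In \eqref{eq:block}, let
$u$ and $v$ be the identity and $By=y_1+y_2\qi+y_3\qj+y_4\qk$. The first
coordinate is the nondegenerate form $\operatorname{Re}(xz)$. It remains to show
that real-linear maps $P,Q:\Hq\to\Hq$ satisfying
\begin{equation}
 T(Px,y,z)=T(x,y,Qz)\qquad(x,y,z\in\Hq)
 \label{eq:intertwine}
\end{equation}
are the same real multiple of the identity.

Setting $x=y=z=1$ gives $P1=Q1=:c$. Subtract $\operatorname{Re}c$ times the
identity from both maps, so that $c$ is pure. Equation \eqref{eq:intertwine}
gives $Px=T(x,1,c)$ and $Qz=T(c,1,z)$. If $c=0$, both maps vanish, as required.
Otherwise $Pc=c^2$ is a nonzero real number. Setting $x=c$ and $z=1$ in
\eqref{eq:intertwine} then gives $c^2y=T(c,y,c)$ for all $y$. By
\eqref{eq:middle}, this forces $\mu_2=0$, a contradiction.

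\smallskip\noindent
\emph{Step 3: a point satisfying both conditions.}
Condition (R1) says that one matrix is invertible and that
$(x,y)\mapsto xe+ey$ is injective on $D\times D_0$. It therefore defines a
relatively open semialgebraic subset $\mathcal O'$ of $\mathcal O$, which is
nonempty by Step~2. By (F1), there is a semialgebraic map $\varphi$ on
$\mathcal O$ whose fibers are the orbits. By (F2), there is a point
$e\in\mathcal O'$ near which $\mathcal O$ is an analytic submanifold and
$\varphi$ is analytic of constant rank.

The constant rank theorem gives an analytic submersion $\xi$, on a neighborhood
of $e$ in $\mathcal O$, that vanishes at $e$ and has the same fibers there as
$\varphi$. Extend $\xi$ to a neighborhood in $D^p$ using submanifold coordinates,
and let $\zeta$ be the coordinates that vanish on $\mathcal O$. Then
$(\xi,\zeta)$ is a submersion, and by Step~1 it describes compatibility as
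required in (R2).

Finally, write $e$ in the form \eqref{eq:block}. The fiber through $e$ is the
part of its orbit near $e$. Its tangent space contains $L=De+eD$, which has
dimension $2\delta-1$. Every element of $L$ vanishes when its middle argument
lies in $\ker B$, and $\ker B\neq0$ because $I_2>4$. Varying $B$ on this kernel
gives a tangent vector without this property. The fiber thus has dimension at
least $2\delta$. So $e$ is regular, and Proposition~\ref{prop:open} applies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

This paper established limits of the existence theory for quaternion CP
approximation. For tensors with all dimensions at least four, the rank-one
guarantee for OS-QCP extends to OE-QCP exactly at the weights without zero
divisors. These exclude all weights near the uniform vector, and the guarantee
also fails for estimated weights. For OS-QCP with all dimensions at least two,
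almost-sure existence at every rank holds only when there are three modes and the
middle one has dimension two. For OE-QCP with $R\geq2$ and all dimensions at
least $4R$, neither fixing nor estimating the weights gives almost-sure
existence. On the open sets constructed here, regularized global minimizers have
diverging factors as the regularization vanishes
(Remark~\ref{rem:regularization}).

These results do not quantify the probability of failure for particular data
sets, and three further questions remain. The first is whether one-component
OE-QCP approximation can fail on a set of positive measure. The second is to
describe explicitly the weights without zero divisors when the largest weight
lies in $(1/4,1/2]$. The third is to treat component counts beyond the ranges in
Theorems~\ref{thm:os} and~\ref{thm:oe}.

\end{document}
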